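# A lower bound for the modified barrier method on a second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Chen, Pan and Zhang proposed an augmented Lagrangian (modified barrier) method for convex programs with one second-order cone constraint. It is built from an SOC-monotone and SOC-concave function $\varphi$, and they left its analysis open. We treat the family $\varphi'(t)=(1+t)^{-\kappa}$, $0<\kappa\le2$, which contains their three functions, with exact subproblem solutions and a fixed penalty parameter. Under uniform bounds on a Slater point and the starting multiplier, we determine the worst-case dual gap after $N$ iterations up to logarithmic factors. For $\varphi(t)=t/(1+t)$ and cones of dimension $n\ge3$, we construct for each $N$ a problem with gap at least $c/\sqrt N$, and we prove the upper bound $C\ln N/\sqrt N$. Hence the $O(1/N)$ rate known for the nonnegative orthant fails. For every $\kappa<2$ the gap is $O(\ln^8N/N)$ in all dimensions. The slow function is the one member of the family for which the $2\times2$ matrix characterizing SOC-monotonicity is singular.

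**Keywords** Second-order cone · SOC-monotone function · Modified barrier method · Worst-case complexity

**Mathematics Subject Classification** 26A48 · 65K05 · 90C25 · 90C60

## 1 Introduction

For $n\ge2$, let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ be the second-order cone (SOC). Put $e=(1,0,\dots,0)$, and write $x\succeq y$ for $x-y\in\mathcal K^n$. Every $x$ decomposes as $\lambda_1u^{(1)}+\lambda_2u^{(2)}$ with
$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\bar x_2\big),$$
where $\bar x_2$ is a unit vector such that $x_2=\|x_2\|\bar x_2$. A real function $\varphi$ induces the map $\varphi^{\rm soc}(x)=\varphi(\lambda_1)u^{(1)}+\varphi(\lambda_2)u^{(2)}$. It is *SOC-monotone* or *SOC-concave* if this map is monotone or concave for the order $\succeq$.

Chen, Chen, Pan and Zhang [1, Theorem 3.1] proved that, for $n\ge3$, a $C^1$ function on an open interval is SOC-monotone exactly when all the matrices
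$$\begin{bmatrix}\varphi'(t_1)&\beta\\ \beta&\varphi'(t_2)\end{bmatrix},\qquad \beta=\frac{\varphi(t_2)-\varphi(t_1)}{t_2-t_1},\tag{1}$$
are positive semidefinite. They gave a similar test for SOC-concavity. Their application [1, Sect. 5] concerns the problem
$$\min f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K^n,\tag{2}$$
where $f:\mathbb R^m\to\mathbb R$ is convex and $A$ has full column rank. They proposed to rescale the constraint by a function that passes both tests and to minimize the resulting Lagrangians. With the customary multiplier update [5, 12], the method reads
$$\zeta^k=\arg\min_\zeta\Big\{f(\zeta)-\varepsilon\Big\langle y^{k-1},\varphi^{\rm soc}\Big(\frac{A\zeta+b}{\varepsilon}\Big)\Big\rangle\Big\},\qquad y^k=\nabla\varphi^{\rm soc}\Big(\frac{A\zeta^k+b}{\varepsilon}\Big)y^{k-1}.\tag{3}$$

They named three suitable functions and postponed the analysis. Normalized by $\varphi(0)=0$, these are $2\sqrt{1+t}-2$, $\ln(1+t)$ and the *hyperbolic* function $t/(1+t)$. They are the cases $\kappa=\frac12,1,2$ of
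$$\varphi(0)=0,\qquad\varphi'(t)=(1+t)^{-\kappa}\quad(t>-1),\qquad0<\kappa\le2.\tag{4}$$
By [1, Proposition 5.2], this is the full range of positive $\kappa$ for which $\varphi$ is SOC-concave.

On the nonnegative orthant, (3) is Polyak's modified barrier method [9]. It is dual to an entropy-like proximal method, and for the logarithmic and hyperbolic functions the dual gap after $N$ steps is $O(1/N)$ with any fixed $\varepsilon$ [4, 10, 11]. For matrix inequalities, the hyperbolic version underlies the code PENNON [5, 6].

The rates that we know for (3) on semidefinite and second-order cones are local. They assume a small $\varepsilon$ together with second-order and nondegeneracy conditions [6, 7, 12]. Global estimates exist for other proximal methods on these cones [2, 8], but their iterations differ from (3).

In this paper we show that the global rate for the orthant does not carry over. Fix $\varepsilon$, and let $W_N$ be the supremum of the dual gap after $N\ge3$ steps over all problems and starting points that satisfy the quantitative Slater condition (5) below, with a given $R\ge3$. We prove
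$$\begin{aligned}
c/N&\le W_N\le C/N&&\text{if }n=2,\\
c/N&\le W_N\le C\ln^8N/N&&\text{if }n\ge3,\ 0<\kappa<2,\\
c/\sqrt N&\le W_N\le C\ln N/\sqrt N&&\text{if }n\ge3,\ \kappa=2,
\end{aligned}$$
with constants independent of $n$ and $m$.

The difference comes from the matrix (1). When it is singular, the multiplier update is an automorphism of the cone. It can then turn a multiplier through a large angle while keeping it exponentially close to the boundary, from where the escape is slow. This resembles the slow escape from saddle points in [3], although our problem is convex. When (1) is positive definite, each turn also pushes the multiplier inward, and a variant of the entropy argument of [4, 11] applies.

Throughout, $\varphi$ is given by (4), and $\det y=y_1^2-\|y_2\|^2$. A vector $w\in\mathcal K^n$ is *normalized* if $w_1=1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $R$ and may change from line to line.

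## 2 Preliminaries

In this section we collect the estimates for one iteration. Dividing $f,A,b$ by $\varepsilon$, we take $\varepsilon=1$. The dual function is $d(y)=\inf_\zeta\{f(\zeta)-\langle y,A\zeta+b\rangle\}$. We assume that for some $R\ge1$ and some $\bar\zeta$,
$$y^0\succeq R^{-1}e,\qquad A\bar\zeta+b\succeq R^{-1}e,\qquad f(\bar\zeta)-d(y^0)\le R.\tag{5}$$
Then $d$ has a maximizer $y^*$ on $\mathcal K^n$, and $d(y^*)$ is the optimal value of (2). Since $d(y)\le f(\bar\zeta)-y_1/R$, every $y\in\mathcal K^n$ with $d(y)\ge d(y^0)$ satisfies
$$y_1\le R^2,\qquad d(y)-d(y^0)\le R.\tag{6}$$

If $y^{k-1}$ is interior, the subproblem in (3) has a unique solution. Its objective is coercive because $d(y^0)>-\infty$ and $\varphi(t)=o(t)$. It is strictly convex because $\varphi$ is SOC-concave and $\varphi(\lambda_1)+\varphi(\lambda_2)$ is strictly concave in $x$. At a point with $\lambda_1=-1$, it is either infinite or has slope $-\infty$ towards $\bar\zeta$. Formula (9) below shows that $y^k$ is again interior.

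We write $x^k=A\zeta^k+b$, $d_k=d(y^k)$ and $\Gamma_k=d(y^*)-d_k$, and set
$$\tau_k=y^k_1,\qquad\nu^k=y^k/\tau_k,\qquad\rho_k=\ln\tau_k,\qquad\ell_k=-\ln\det\nu^k\ge0.$$
Let $\Delta\rho_k=\rho_k-\rho_{k-1}$ and $\Delta\ell_k=\ell_k-\ell_{k-1}$.

Within step $k$, let $\lambda_i,u^{(i)}$ belong to $x^k$, and put
$$\omega_i=(1+\lambda_i)^\kappa,\qquad p_i=\langle u^{(i)},\nu^k\rangle,\qquad q_i=\langle u^{(i)},\nu^{k-1}\rangle,\qquad r=\tau_{k-1}/\tau_k.$$
Both $p$ and $q$ are probability vectors. Define
$$a_k=\sum_ip_i\lambda_i=\langle x^k,\nu^k\rangle,\qquad\sigma_k=\Big(\sum_ip_i\lambda_i^2\Big)^{1/2},\qquad\chi_k=\sqrt{p_1p_2}\,\frac{\omega_2-\omega_1}{r}.$$
We call step $k$ a *jump* if $a_k<-1/2$.

By [1, (9)–(11)], the symmetric matrix $\nabla\varphi^{\rm soc}(x^k)$ has the eigenvalue $1/\omega_i$ on $u^{(i)}$. On the orthogonal complement of $u^{(1)},u^{(2)}$ it acts as the divided difference $\beta$ of $\varphi$ at $\lambda_1,\lambda_2$. Hence
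$$r=\sum_ip_i\omega_i,\qquad q_i=p_i\omega_i/r,\qquad p_1-q_1=q_2-p_2=\sqrt{p_1p_2}\,\chi_k.\tag{7}$$
With $z=\frac12\ln\frac{1+\lambda_2}{1+\lambda_1}$, a direct computation gives
$$\theta:=\beta\sqrt{\omega_1\omega_2}=\frac{\sinh((1-\kappa)z)}{(1-\kappa)\sinh z}\le1,\tag{8}$$
read as a limit if $\kappa=1$ or $z=0$. The inequality $\theta\le1$ is the determinant condition in (1). For $z>0$ it is an equality only when $\kappa=2$.

Let $w^\perp$ denote the component of $w$ orthogonal to $u^{(1)},u^{(2)}$. Then $(\nu^{k-1})^\perp=2\sqrt{q_1q_2}\,\pi$ for a vector $\pi$ with $\|\pi\|<1$, and $(\nu^k)^\perp=2\theta\sqrt{p_1p_2}\,\pi$. Consequently
$$\det\nu^{k-1}=4q_1q_2(1-\|\pi\|^2),\qquad\det\nu^k=4p_1p_2(1-\theta^2\|\pi\|^2).\tag{9}$$

**Lemma 2.1** *Under (5), the following hold for each $k\ge1$.*

(a) *$d(y)-d_k\le\langle x^k,y^k-y\rangle$ for all $y$.*

(b) *$\tau_k\le C$, $-1<\lambda_1\le\lambda_2\le C$, and $d_k-d_{k-1}\ge c\tau_k\sigma_k^2$.*

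(c) *$|r-1|\le C\sigma_k$ and $\kappa\langle x^k,y^k\rangle\le\tau_{k-1}-\tau_k+C(d_k-d_{k-1})$.*

(d) *If $k$ is not a jump, then $r\ge c$ and*
$$\chi_k+|\Delta\rho_k|\le C\sigma_k,\qquad|\Delta\rho_k+\kappa\ln(1+a_k)|\le C\chi_k^2,\qquad\langle x^k,\nu^{k-1}-\nu^k\rangle\ge c\chi_k^2.$$

*Proof* (a) The optimality condition in (3) is $A^Ty^k\in\partial f(\zeta^k)$. Thus $d_k=f(\zeta^k)-\langle x^k,y^k\rangle$, whereas $d(y)\le f(\zeta^k)-\langle x^k,y\rangle$.

(b) By (a) and (7),
$$d_k-d_{k-1}\ge\langle x^k,y^{k-1}-y^k\rangle=\tau_k\sum_ip_i\lambda_i(\omega_i-1)\ge0.$$
So (6) applies to $y^k$. If $\lambda_2\ge0$, part (a) with $y=y^0$ gives
$$\frac{\lambda_2}{2R}-R^2\le\langle x^k,y^0\rangle\le R+\tau_{k-1}\sum_i\frac{q_i\lambda_i}{\omega_i}\le R+R^2(1+\lambda_2)^{\max\{1-\kappa,0\}}.$$
Hence $\lambda_2\le C$. On this range, $\lambda_i(\omega_i-1)\ge c\lambda_i^2$.

(c) From $|\omega_i-1-\kappa\lambda_i|\le C\lambda_i^2$ we get $|r-1-\kappa a_k|\le C\sigma_k^2$. Now use $|a_k|\le\sigma_k\le C$ and (b).

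(d) Since $a_k\ge-1/2$ and $\lambda_2\le C$, the vector $p$ puts mass at least $c$ on values $\lambda_i\ge-3/4$. So $r\ge c$, and $|\Delta\rho_k|=|\ln r|\le C\sigma_k$.

Since $\lambda_2\ge-1/2$, the differences $\omega_2-\omega_1$ and $\lambda_2-\lambda_1$ are comparable. Hence $\chi_k^2$ is comparable to the variance $p_1p_2(\lambda_2-\lambda_1)^2=\sigma_k^2-a_k^2$. Expanding $(1+t)^\kappa$ at $a_k$ gives $|r-(1+a_k)^\kappa|\le C\chi_k^2$. Finally, (7) gives $\langle x^k,\nu^{k-1}-\nu^k\rangle=(\lambda_2-\lambda_1)\sqrt{p_1p_2}\,\chi_k$. □

For normalized $w,\nu$, put $\delta(w,\nu)=\frac12(1-\langle w_2,\nu_2\rangle)\in[0,1]$. Since $4\delta(w,\nu)=\|w-\nu\|^2+\det w+\det\nu$, every normalized $v$ satisfies
$$\delta(w,\nu)\le2\delta(w,v)+2\delta(v,\nu).\tag{10}$$

**Lemma 2.2** *Under (5), the following hold for each $k\ge1$ and each normalized $w$.*

(a) *$\delta(w,\nu^{k-1})\,\Delta\ell_k\le\kappa\langle x^k,w\rangle+\Delta\rho_k+4\chi_k$.*

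(b) *$\Delta\ell_k\le C+\Delta\rho_k$. In particular, $\Delta\ell_k\le C$ unless $k$ is a jump.*

(c) *$\|\nu^k-\nu^{k-1}\|\le7\chi_k$.*

(d) *If $\kappa<2$, then $\det\nu^k\ge c\,r^2\chi_k^2$.*

*Proof* (a) Let $t_i=\ln(p_i/q_i)$, so that $t_i\ge\ln r-\kappa\lambda_i$. By (8) and (9), $\Delta\ell_k\le-(t_1+t_2)$. The inequality $|\ln(p/q)|\le|p-q|/\sqrt{pq}$ and (7) give $\sqrt{q_i}\,|t_i|\le\chi_k$.

With $w^{(i)}=\langle u^{(i)},w\rangle$, we have
$$\delta(w,\nu^{k-1})=w^{(1)}q_2+w^{(2)}q_1-\sqrt{q_1q_2}\,\langle w^\perp,\pi\rangle.$$
Therefore
$$\delta(w,\nu^{k-1})(t_1+t_2)-\sum_iw^{(i)}t_i=(w^{(1)}-w^{(2)})(q_2t_2-q_1t_1)-\sqrt{q_1q_2}\,\langle w^\perp,\pi\rangle(t_1+t_2).$$
The right side is at least $-4\chi_k$, and $\sum_iw^{(i)}t_i\ge-\Delta\rho_k-\kappa\langle x^k,w\rangle$.

(b) We have $-(t_1+t_2)=\ln(\omega_1\omega_2/r^2)\le\ln(\omega_2/r)$.

(c) The change along $\bar x_2$ is $2|p_1-q_1|\le\chi_k$. The orthogonal change is at most $2|\theta\sqrt{p_1p_2}-\sqrt{q_1q_2}|$. Here $|\sqrt{p_i}-\sqrt{q_i}|\le\chi_k$ by (7). Moreover $\beta\ge1/\omega_2$ gives $1-\theta\le1-\omega_1/\omega_2$, so $(1-\theta)\sqrt{p_1p_2}\le\chi_k$. The orthogonal change is thus at most $6\chi_k$.

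(d) For $\kappa<2$, the function in (8) is below $1$ for $z>0$ and tends to $0$ at infinity. Near $0$ it equals $1-\kappa(2-\kappa)z^2/6+O(z^4)$. Hence $1-\theta^2\ge c\min\{z,1\}^2\ge c(\omega_2-\omega_1)^2$. Now apply (9). □

## 3 A lower bound for the hyperbolic function

In this section $\kappa=2$. We identify $(x_1,x_2,x_3)\in\mathbb R^3$ with
$$X=\begin{bmatrix}x_1+x_2&x_3\\x_3&x_1-x_2\end{bmatrix}.$$
Then $\mathcal K^3$ is the positive semidefinite cone, $e=I$, $\langle x,y\rangle=\frac12\operatorname{tr}XY$ and $\varphi^{\rm soc}(X)=I-(I+X)^{-1}$. A step with primal iterate $X$ replaces the multiplier $Y$ by $(I+X)^{-1}Y(I+X)^{-1}$. The next lemma turns a prescribed trajectory into a problem.

**Lemma 3.1** *Let $g$ be the maximum of finitely many functions $g_i(Y)=\operatorname{tr}X_iY-c_i$ with $I+X_i$ positive definite. Let $\Omega=\{Y\succeq0:\operatorname{tr}Y\le2\}$ and*
$$f(X)=\tfrac12\max_{Y\in\Omega}\{\operatorname{tr}XY-g(Y)\}.$$
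*Given indices $i(1),\dots,i(K)$, define $Y_0=I$ and $Y_k=(I+X_{i(k)})^{-1}Y_{k-1}(I+X_{i(k)})^{-1}$. Suppose that $Y_k\in\Omega$ and $g(Y_k)=g_{i(k)}(Y_k)$ for $1\le k\le K$. Then the problem $\min\{f(X):X\succeq0\}$ has $d=-g/2$ on $\Omega$, and its first $K$ iterates from $Y_0$ are $(X_{i(k)},Y_k)$.*

*Proof* The function $f$ is finite and convex, and biconjugation gives the formula for $d$. We have $\operatorname{tr}X_{i(k)}Y-g(Y)\le c_{i(k)}$, with equality at $Y_k$. Hence $Y_k\in\partial f(X_{i(k)})$, which is the optimality condition of the $k$th subproblem. □

**Theorem 3.1** *Let $\varphi(t)=t/(1+t)$ and $n\ge3$. There is an absolute constant $c>0$ such that, for each $N\ge1$, some problem (2) satisfies (5) with $y^0=e$ and $R=3$ and has*
$$\Gamma_N\ge c/\sqrt N.$$

*Proof* It suffices to treat $n=3$. For larger $n$, take $b=0$ and let $A$ be the inclusion of $\mathbb R^3$, which leaves the iterates unchanged.

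*The data.* Let $T$ be a large integer, and put
$$\gamma=1/T,\qquad h=\sqrt{8\gamma},\qquad M=\lfloor T^2/20\rfloor,\qquad s_j=(1+\gamma)^{-j}.$$
Let $\mu=(1+10\gamma)^{-T}(1+h^2)^{-1/2}$, so that $\mu\ge\frac12\exp(-10)$. Define
$$X_0=10\gamma I+\binom{h}{-1}\binom{h}{-1}^{T},\qquad c_0=\gamma\mu^2(9+10h^2),$$
$$X_j=\gamma\binom10\binom10^{T}-\frac14\binom{h}{-s_j}\binom{h}{-s_j}^{T},\qquad c_j=0\qquad(1\le j\le M).$$
We use $X_0$ in the first $T$ steps and $X_j$ in step $T+j$. For large $T$ we have $\|X_0\|\le2$, and for $j\ge1$,
$$-\tfrac12I\preceq-(2\gamma+s_j^2/4)I\preceq X_j\preceq\operatorname{diag}(\gamma,0).\tag{11}$$

*The trajectory.* Write $I=\xi_0\xi_0^T+\eta_0\eta_0^T$, where $\xi_0$ and $\eta_0$ are the unit vectors along $(1,h)$ and $(h,-1)$. Then $Y_k=\xi_k\xi_k^T+\eta_k\eta_k^T$, where both vectors are multiplied by $(I+X_{i(k)})^{-1}$ in step $k$.

The vectors $\xi_0,\eta_0$ are eigenvectors of $X_0$ with eigenvalues $10\gamma$ and $1+18\gamma$. For $k\le T$ we therefore have
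$$\xi_k=t_k(1,h),\qquad t_k\ge t_T=\mu,\qquad\|\eta_k\|\le2^{-k}.$$
Since $I+X_j$ maps $(s_j,h)$ to $(s_{j-1},h)$, it follows that
$$\xi_{T+j}=\mu(s_j,h).$$
By (11), $\|(I+X_j)^{-1}\|\le\exp(4\gamma+s_j^2/2)$. Also $\sum_{j\ge1}s_j^2\le T/2$ and $s_j\ge\exp(-\gamma j)$. Thus, for $j\le M$,
$$\|\eta_{T+j}\|\le2^{-T}\exp(T/4+5\gamma j)\,s_j\le\exp(-T/6)\,s_j.\tag{12}$$
All $\xi_k,\eta_k$ have norm at most $1$, so $Y_k\in\Omega$.

*The active pieces.* For $k\le T$ and $j\ge1$, (11) gives $g_j(Y_k)\le\gamma t_k^2+\gamma\|\eta_k\|^2$. Hence
$$g_0(Y_k)-g_j(Y_k)\ge\gamma(9+10h^2)(t_k^2-\mu^2)\ge0.$$

Now let $k=T+j$ with $1\le j\le M$, and let $Z=\xi_k\xi_k^T$. Direct substitution gives
$$g_i(Z)=\gamma\mu^2\big[s_j^2-2(s_i-s_j)^2\big]\quad(i\ge1),\qquad g_0(Z)=\gamma\mu^2\big[s_j^2-(1-s_j)(1+17s_j)\big].$$
For $i\ne j$ we have $|s_i-s_j|\ge\gamma s_j/(1+\gamma)$, and $1-s_j\ge\gamma/(1+\gamma)$. So $g_j(Z)$ exceeds every other $g_i(Z)$, including $g_0(Z)$, by at least $\mu^2\gamma^3s_j^2$.

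Passing from $Z$ to $Y_k$ changes these differences by at most $3\|\eta_k\|^2$. By (12), this is smaller than $\mu^2\gamma^3s_j^2$ once $T$ exceeds an absolute constant. Thus Lemma 3.1 applies with $K=T+M$. The same estimate gives $g(Y_{T+M})\ge0$.

*The gap.* At $\bar Y=\operatorname{diag}(\mu^2/3,0)\in\Omega$ we have $g_j(\bar Y)=-\gamma\mu^2/3$ for $j\ge1$, and $g_0(\bar Y)\le-3\gamma\mu^2$. Therefore
$$\Gamma_{T+M}\ge d(\bar Y)-d(Y_{T+M})\ge\frac{\mu^2}{6T}.$$
Moreover $g\ge-1$ on $\Omega$ and $g(I)\le2$. Hence $f(I)-d(I)\le5/2$, and (5) holds with $R=3$.

Finally, take the least sufficiently large $T$ with $T^2\ge20N$. Then $N\le M$, and the result follows because $\Gamma_k$ is nonincreasing. □

The delay is also visible in the primal iterates. Each $X_j$ with $j\ge1$ has upper left entry $-\gamma$. So these iterates, and all their convex combinations, have smallest spectral value at most $-1/T$.

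## 4 Upper bounds

We now show that the exponent in Theorem 3.1 is exact and that the slowdown is confined to $\kappa=2$. Assume (5), fix $N\ge3$, and put $L=\ln N$ and $\alpha_k=a_k+2/N$. Only steps $k\le N$ are considered.

The main difficulty is that $y^k$ may come very close to the apex of the cone. The first lemma splits the run into a part where $\tau_k$ essentially decreases and a part where it essentially increases.

**Lemma 4.1** *There is $k_0\in\{0,\dots,N-1\}$ such that the following hold with $J=1+|\rho_{k_0}|$.*

(a) *$a_k\ge-1/N$ for $1\le k\le k_0$, and*
$$\sum_{k=1}^{k_0}\min\{1,\chi_k^2/\alpha_k\}\le CL,\qquad cJ\le1+\sum_{k=1}^{k_0}\alpha_k\le CJ.$$

(b) *$\tau_k\le CN^2\tau_l$ whenever $k_0\le k\le l\le N$.*

*Proof* Let $\tau_j$ be the smallest of $\tau_1,\dots,\tau_N$. Let $k_0+1$ be the first positive index with $\tau_{k_0+1}<N\tau_j$. Then $k_0<j$, and $\tau_{k_0}\le CN\tau_j$ by Lemma 2.1(b),(c).

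(a) Put $H_k=(d_j-\tau_j-d_k)/\tau_k$, so that $H_0\le C$. Let $1\le k\le k_0$. Since $d_j\ge d_k$ and $\tau_k\ge N\tau_j$, we have $H_k\ge-1/N$. Lemma 2.1(a) with $y=y^j$, together with $x^k\succeq-e$, gives $H_k\le a_k$. In particular, $k$ is not a jump.

We claim that
$$H_{k-1}-H_k\ge c\chi_k^2-C_1/N^2\tag{13}$$
for a constant $C_1$. Note that $\tau_{k-1}H_{k-1}=\tau_kH_k+d_k-d_{k-1}$. If $r\ge1$, Lemma 2.1(a),(d) give
$$H_{k-1}\ge\langle x^k,\nu^{k-1}\rangle-(a_k-H_k)/r\ge H_k+c\chi_k^2.$$
If $r<1$, then $H_{k-1}\ge(H_k+c\sigma_k^2)/r\ge H_k+c\sigma_k^2-C\sigma_k/N$. This also implies (13).

The numbers $Z_k=H_k+2/N+C_1(N-k)/N^2$ therefore satisfy $Z_0\le C$ and
$$Z_{k-1}\ge Z_k+c\chi_k^2,\qquad1/N\le Z_k\le C\alpha_k\qquad(1\le k\le k_0).$$
Summing $\ln(Z_{k-1}/Z_k)$ proves the first estimate. Summing $Z_{k-1}-Z_k$ gives $\sum\chi_k^2\le C$. By Lemma 2.1(d), $\rho_0-\rho_{k_0}$ thus differs from $\kappa\sum\ln(1+a_k)$ by at most $C$. The second estimate follows from
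$$c\alpha_k-C/N\le\ln(1+a_k)\le\alpha_k.\tag{14}$$

(b) We may assume $l\ge1$. Lemma 2.1(a), or (6) if $k_0=0$, gives $d_l-d_{k_0}\le C\tau_{k_0}+\tau_l\le CN\tau_l$. By Lemma 2.1(b),(c), we have $\sqrt{\tau_i}-\sqrt{\tau_{i-1}}\le C\sqrt{d_i-d_{i-1}}$. Hence
$$\sqrt{\tau_k}\le\sqrt{\tau_{k_0}}+C\sqrt{N(d_l-d_{k_0})}\le CN\sqrt{\tau_l}.\qquad\square$$

Call $s=\lfloor\log_2\tau_k\rfloor$ the *level* of $k$. Let $k'$ be the last index of that level, and put $G_k=2^{-s}(d_{k'}-d_k)$.

**Lemma 4.2** (a) *The sum of $\sigma_l^2$ over the indices $l>k$ having the level of $k$ is at most $CG_k$, and $G_k\le C$. In particular, each level contains at most $C$ jumps.*

(b) *The steps after $k_0$ occupy at most $C(J+L)$ levels, and*
$$\sum_{\rm jumps}(1+|\Delta\rho_k|)\le CL(J+L).$$

*Proof* Part (a) follows from Lemma 2.1(a),(b), since jumps have $\sigma_k>1/2$. The count of levels follows from Lemma 4.1(b) and $\tau_k\le C$.

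All jumps occur after $k_0$, so there are at most $C(J+L)$ of them. Let $k$ be a jump, and let $\tilde k$ be the preceding jump, or $k_0$ if there is none. Lemma 4.1(b) and $\Delta\rho_k\ge-C$ give $|\Delta\rho_k|\le\rho_k-\rho_{\tilde k}+CL$. Summing over the jumps completes the proof. □

**Theorem 4.1** *Under (5), for $0<\kappa\le2$ and all $n\ge2$, $N\ge3$,*
$$\Gamma_N\le C\,\frac{\ln N}{\sqrt N}.$$

*Proof* Put $\gamma=\Gamma_N$. We may assume that $N$ is large and $\gamma\ge N^{-1/2}$. Write $y^*=\tau^*v$ with $v$ normalized. Lemma 2.1(a) gives $\tau^*\langle x^k,v\rangle\le a_k\tau_k-\gamma$, so
$$a_k\tau_k\le\gamma/2\quad\Longrightarrow\quad\langle x^k,v\rangle\le-c\gamma.\tag{15}$$

*Step 1: slow and fast steps.* Call $k$ *slow* if $\sigma_k\le c_1(\gamma+G_k)$, where $c_1$ is a small constant, and *fast* otherwise. A slow step is not a jump, and for some $w\in\{v,\nu^{k'}\}$ it satisfies
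$$\delta(w,\nu^{k-1})\,\Delta\ell_k\le-c(\gamma+G_k).\tag{16}$$
Indeed, the left side is at most $\kappa\langle x^k,w\rangle+C\sigma_k$ by Lemmas 2.1(d) and 2.2(a). If $G_k<\gamma$, then (15) applies. Otherwise we use $\langle x^k,\nu^{k'}\rangle\le2\sigma_k-G_k/2$, which follows from Lemma 2.1(a).

Divide the fast steps of one level into the $O(L)$ classes $2^i\gamma\le\gamma+G_k<2^{i+1}\gamma$. After the first member of a class is removed, Lemma 4.2(a) gives $\sum\sigma_k^2\le C2^i\gamma$ over that class, while each $\sigma_k>c_12^i\gamma$. Summing over the classes shows that
$$\text{each level has at most }C/\gamma\text{ fast steps, and over these }\sum\sigma_k\le CL.\tag{17}$$

Call a fast step *high* if $a_k\tau_k>\gamma/2$. High steps have $\tau_k\ge c\gamma$, so they occupy $O(L)$ levels. Their number is at most $CL/\gamma$.

*Step 2: the steps $k\le k_0$.* For a small constant $c_2$, set aside the high steps and those with $\chi_k>c_2(\alpha_k+\gamma)$. By Lemma 4.1(a), at most $CL/\gamma$ steps are set aside. Each has $\Delta\ell_k\le C$.

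Every other step satisfies $\Delta\ell_k\le-c(\alpha_k+\gamma)$. For slow steps this follows from (16). For fast steps it follows from Lemma 2.2(a) with $w=v$, combined with Lemma 2.1(d), (14) and (15). Since $\ell_0\le C$ and $\ell_{k_0}\ge0$, summation and Lemma 4.1(a) yield
$$\ell_{k_0}+J+k_0\gamma\le CL/\gamma.\tag{18}$$

*Step 3: the steps $k>k_0$.* We use the nonincreasing weights
$$h_k=\max\Big\{\gamma,\ \max_{k-1\le l\le N}\delta(v,\nu^l)\Big\}.$$
By (10) and (16), each slow step has $h_k\Delta\ell_k\le-c\gamma$. We claim that
$$\sum_{k>k_0,\ k\ \rm fast}h_k\Delta\ell_k\le CL^2/\gamma.\tag{19}$$
The jumps and the high steps contribute at most this amount, by Lemmas 2.2(b) and 4.2(b) and by (18).

Consider any other fast step. If $h_k=\gamma$, then $h_k\Delta\ell_k\le C\sigma_k$. Otherwise choose $i\ge1$ with $2^{-i}<h_k\le2^{1-i}$, and let $l_i$ be the last index with $\delta(v,\nu^{l_i})>2^{-i}$. There are three cases.

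Case (1): $\delta(v,\nu^{k-1})\ge h_k/8$. Then (15) and Lemma 2.2(a) give $h_k\Delta\ell_k\le C\sigma_k$.

Outside Case (1) we have $l_i\ge k$, and (10) gives $\delta(\nu^{l_i},\nu^{k-1})\ge h_k/8$.

Case (2): $\tau_{l_i}\ge\tau_k$. Then $\langle x^k,\nu^{l_i}\rangle\le\sigma_k$ by Lemma 2.1(a). Again $h_k\Delta\ell_k\le C\sigma_k$.

Case (3): $\tau_{l_i}<\tau_k$. By Lemma 4.1(b), for each $i$ these steps occupy $O(L)$ levels. By (17), their total contribution is at most $\sum_iC2^{-i}L/\gamma\le CL/\gamma$.

The terms bounded by $C\sigma_k$ add up to at most $CL(J+L)$, by (17) and Lemma 4.2(b). In view of (18), this proves (19).

Summation by parts gives $\sum_{k>k_0}h_k\Delta\ell_k\ge-h_{k_0+1}\ell_{k_0}\ge-CL/\gamma$. Hence at most $CL^2/\gamma^2$ slow steps follow $k_0$. The fast steps after $k_0$ number at most $C(J+L)/\gamma$. Together with (18), this gives $N\le CL^2/\gamma^2$. □

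**Theorem 4.2** *Under (5), for $0<\kappa<2$ and all $n\ge2$, $N\ge3$,*
$$\Gamma_N\le C\,\frac{\ln^8N}{N}.$$

*Proof* Call a step a *turn* if it is not a jump and $\chi_k\ge1/N$. By Lemma 2.2(d), a turn has $\ell_k\le CL$. For normalized $w$, put $S_k=\delta(w,\nu^k)\ell_k-\rho_k$. We claim that
$$S_k-S_{k-1}\le\kappa\langle x^k,w\rangle+E_k,\qquad
E_k=\begin{cases}CL\chi_k&\text{for turns},\\ C(1+|\Delta\rho_k|)&\text{for jumps},\\ CL/N&\text{otherwise}.\end{cases}\tag{20}$$

By Lemma 2.2(c),
$$S_k-S_{k-1}\le\delta(w,\nu^{k-1})\Delta\ell_k-\Delta\rho_k+C\min\{1,\chi_k\}\ell_k.$$
If $\chi_k>0$, Lemma 2.2(d) gives $\ell_k\le C+2\Delta\rho_k+2\ln(1/\chi_k)$, which bounds the last term. For the other terms use Lemma 2.2(a) if $k$ is not a jump. If it is a jump, use Lemma 2.2(b) and $\langle x^k,w\rangle\ge-1$. This proves (20).

Combining (20) with Lemma 2.1(a),(c), we obtain for $y=\tau w\in\mathcal K^n$ and $i\le j$
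$$\kappa\sum_{i<k\le j}\big(d(y)-d_k\big)\le\tau_i+C(d_j-d_i)+\tau\Big(\ell_i+\rho_j-\rho_i+\sum_{i<k\le j}E_k\Big).\tag{21}$$

*Step 1: the steps $k\le k_0$.* For each fixed $c_3\in(0,1)$, we have
$$L\chi_k\le c_3\alpha_k+Cc_3^{-1}L^2\min\{1,\chi_k^2/\alpha_k\}.$$
With $c_3$ small enough, Lemma 4.1(a) gives
$$\sum_{k\le k_0}E_k\le J/2+CL^3.\tag{22}$$
Apply (21) with $y=y^*$, $i=0$ and $j=k_0$, and write $\tau^*=y_1^*$. The left side is nonnegative and $\rho_{k_0}\le C-J$. Hence
$$\tau^*J\le CL^3.\tag{23}$$

*Step 2: the steps $k>k_0$.* For each level, sum $E_k$ over its turns after $k_0$. Let $E$ be the largest of these sums.

Fix a level. By Lemma 4.2(a), all its turns except the last have $c/N^2\le G_k\le C$. Divide those after $k_0$ into $O(L)$ classes of the form $G\le G_k<2G$. Let $\mathcal I$ be one class, with first element $i$ and last element $j$. Lemma 4.2(a) gives
$$\sum_{k\in\mathcal I\setminus\{i\}}\chi_k^2\le CG.$$

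By Lemma 4.1(b), every index between $i$ and $j$ has a level within $O(L)$ of the fixed one. This interval thus contains $O(L)$ jumps, each with $|\Delta\rho_k|\le CL$. So $\sum_{i<k\le j}E_k\le C(LE+L^2)$.

Apply (21) with $y=y^{i'}$, the last iterate of the level. All terms on the left are nonnegative, and $\ell_i\le CL$. We get
$$(|\mathcal I|-1)G\le C(LE+L^2).$$
By the Cauchy–Schwarz inequality, $\sum_{\mathcal I}\chi_k\le C\sqrt{LE+L^2}$. Summing over the classes and the last turn gives $E\le CL^2\sqrt{LE+L^2}$, and therefore $E\le CL^5$.

Lemma 4.2(b) and (22) now yield $\sum_{k\le N}E_k\le CL^5(J+L)$. Finally, (21) with $y=y^*$, $i=0$ and $j=N$, together with (23), gives $N\Gamma_N\le CL^8$. □

## 5 Examples and applications

Two elementary facts complete the estimates for $W_N$ in the introduction. The first is the standard argument for the orthant [4, 11].

**Proposition 5.1** *If $n=2$ and (5) holds, then $\Gamma_N\le C/N$ for every $0<\kappa\le2$.*

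*Proof* All points share the spectral vectors $u_\pm=\frac12(1,\pm1)$. Put
$$S_k=-\sum_\pm\langle u_\pm,y^*\rangle\ln\langle u_\pm,y^k\rangle.$$
Then $S_0\le C$ and $S_N\ge-C$, and $\ln(1+t)\le t$ gives $S_k-S_{k-1}\le\kappa\langle x^k,y^*\rangle$. Lemma 2.1(a),(c) now gives $\sum_{k=1}^N\Gamma_k\le C$. □

**Example 5.1** Let $A=I$, $b=0$, $y^0=e$ and $f(x)=\max\{0,\lambda_2(x)-1/N\}$. Then $d(y)=-y_1/N$ for $y\in\mathcal K^n$ with $y_1\le1$, and (5) holds with $R=1$. The iterates are $x^k=e/N$ and $y^k=(1+1/N)^{-\kappa k}e$. Thus $\Gamma_N\ge\exp(-2)/N$ for every $n\ge2$ and $0<\kappa\le2$.

Our results also give a global convergence theorem for the method proposed in [1].

**Corollary 5.1** *Suppose that (2) is strictly feasible and that $y^0$ is an interior point of $\mathcal K^n$ with $d(y^0)>-\infty$. Then, for each function (4) and each fixed $\varepsilon>0$, the dual values generated by (3) converge to the optimal value of (2).*

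*Proof* After scaling to $\varepsilon=1$, condition (5) holds for some $R$. Apply Theorem 4.1. □

The three functions of [1] thus all give convergent dual values, but at different speeds. Under (5), the worst-case number of iterations needed to reach a gap $\gamma$ is $\gamma^{-1+o(1)}$ for $\ln(1+t)$ and $2\sqrt{1+t}-2$. For $t/(1+t)$ it is $\gamma^{-2+o(1)}$ once $n\ge3$ and $R\ge3$.

The hard problem in Theorem 3.1 depends on $N$, as is usual for worst-case bounds. The upper bounds concern a single cone and exact subproblem solutions. We have not determined whether their logarithmic factors can be removed.
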